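# The Price of the Inner Product in Hash Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The count-min sketch estimates the inner product of two histograms to within $\epsilon\|x\|_1\|y\|_1$, with failure probability $\delta$, from $O(\epsilon^{-1}\log(1/\delta))$ counters. Its estimate is not a kernel. We prove that, for $\epsilon$ and $\delta$ below an absolute constant, every random feature map whose kernel has this accuracy needs dimension $\Omega(1/(\epsilon(\epsilon+\delta)))$, whether or not the map is linear. When also $\delta\ge\epsilon$, the plain hash kernel is therefore optimal up to a constant factor. If the two arguments may use different nonlinear maps, dimension $O(\epsilon^{-1}\sqrt{\log(1/\delta)/\delta})$ suffices. For small $\delta\ge\epsilon^2$ we show that this is optimal up to a factor $O(\sqrt{\log(1/\delta)})$.

**Keywords:** Hashing, Count-Min Sketch, Lower Bound, Linearity Testing, Asymmetric Embedding

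## 1. Introduction

Documents, strings and graphs are often represented by histograms over a very large index set. We denote by $\mathcal X$ the set of finitely supported nonnegative vectors indexed by $\mathcal I=\mathbb N$. We write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the Euclidean norm. The task is to compress histograms separately so that, for any fixed $x$ and $y$, the value $\langle x,y\rangle$ can be recovered to within $\epsilon|x||y|$ with probability at least $1-\delta$.

**Taking a minimum** Cormode and Muthukrishnan (2005) hash each histogram into several tables, compute one inner product per table, and report the smallest. This takes $O(\epsilon^{-1}\log(1/\delta))$ counters. Because of the minimum, the counters cannot simply be handed to a linear learning method.

**Taking an inner product** Shi et al. (2009) use a single table and obtain a kernel. It meets the same guarantee with $\lceil 1/(\epsilon\delta)\rceil$ bins. At the start of their analysis they note that they retain the inner product but do not reach the count-min rate. This leaves open whether a better feature map could do both. Such a map might duplicate features, project them densely, or treat large and small counts differently. It need not be linear.

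**Our Contribution** Firstly, we show that no such map exists. For small $\epsilon$ and $\delta$, every kernel with the count-min guarantee has dimension $\Omega(1/(\epsilon(\epsilon+\delta)))$. The same bound holds for estimates $\langle f(x),g(y)\rangle$ built from two maps, provided that one of them is linear.

Secondly, we show that giving up both symmetry and linearity improves the dependence on $1/\delta$ almost quadratically. We also prove a nearly matching lower bound for all pairs of maps. For $\epsilon\le\delta\le c$, where $c>0$ is an absolute constant, the dimensions are as follows.

| Estimate | Lower bound | Upper bound |
|---|---|---|
| $\langle\Phi(x),\Phi(y)\rangle$, any $\Phi$ | $\Omega(1/(\epsilon\delta))$, Theorem 6 | $O(1/(\epsilon\delta))$, hash kernel |
| $\langle f(x),g(y)\rangle$, $f$ linear | $\Omega(1/(\epsilon\delta))$, Theorem 4 | $O(1/(\epsilon\delta))$, hash kernel |
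| $\langle f(x),g(y)\rangle$, any $f,g$ | $\Omega(1/(\epsilon\sqrt\delta))$, Theorem 9 | $O(\sqrt{\log(1/\delta)}/(\epsilon\sqrt\delta))$, Theorem 7 |
| any $f,g$, only for $x=e_i$ | $\Omega(1/(\epsilon\sqrt\delta))$, Theorem 9 | $O(1/(\epsilon\sqrt\delta))$, Theorem 10 |

For instance, let $\delta=\epsilon$ and ignore logarithms. The count-min sketch has size $\epsilon^{-1}$, the best inner product has dimension $\epsilon^{-3/2}$, and the best kernel has dimension $\epsilon^{-2}$.

**Outline** Section 2 reviews related results and the tools we borrow. Section 3 fixes the model. Section 4 proves the lower bounds for linear maps and for kernels. Section 5 treats arbitrary pairs of maps, and Section 6 lists what remains open.

## 2. Previous Work and Techniques

**Feature Hashing** Weinberger et al. (2009) add random signs to the hash kernel. Freksen et al. (2018) determine how well that map preserves Euclidean norms, and Jagadeesan (2019) extends their analysis to several nonzeros per feature. These results concern particular linear maps.

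**Medians** The closest work is that of Larsen et al. (2021). They show that the median of three hashed inner products with $n$ bins has mean squared error $O(|x|^2|y|^2/n^2)$, whereas one table gives only order $|x|^2|y|^2/n$. They also point out that the median is not a kernel. Their negative example applies to feature hashing and does not exclude other kernels.

**Deterministic Sketches** Nelson et al. (2014) study our error guarantee for deterministic linear sketches. There, incoherent matrices give upper bounds, and $\Omega(\epsilon^{-2})$ measurements are known to be necessary. Proposition 2 uses the Reed–Solomon matrices they discuss, which go back to Kautz and Singleton (1964).

**Dimension Lower Bounds** The bounds of Jayram and Woodruff (2013), Larsen and Nelson (2017) and Alon and Klartag (2017) measure error against Euclidean norms, which is a stronger requirement than ours. For the $\ell_1$ guarantee, an argument that allows arbitrary decoders cannot exceed the size of the count-min sketch. The rank bound for perturbed identity matrices (Alon, 2009) does use the form of the decoder. Applied to about $1/\delta$ basis vectors, it gives $\Omega(\min\{\delta^{-1},\epsilon^{-2}\})$, which is only $\Omega(\epsilon^{-1})$ at $\delta=\epsilon$. We know of no earlier bound separating general kernels from the count-min sketch at these parameters.

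**Asymmetry** Two maps can be more compact than one in binary hashing (Neyshabur et al., 2013). They also appear in the bipartite dimension reduction of Alon and Klartag (2017). Bangachev et al. (2026) study two-map embeddings of sparse relevance patterns with a margin. Our question concerns the values of the inner products and the cost of a small failure probability.

**Borrowed Tools** Our kernel bound uses self-correction as in linearity testing (Blum et al., 1993; Ergün et al., 2001), together with the decomposition of Hoeffding (1948). The rescaling in Theorem 7 is in the spirit of approximate bilinear algorithms (Bini et al., 1979). Theorem 9 combines symmetrization (Vapnik and Chervonenkis, 1971) with a device familiar from cut counting (Karger, 1993): one bounds from below the probability that a random sample misses every bad element.

## 3. Inner Product Sketches

**Definition 1** *A sketch of dimension $n$ is a random pair of maps $f,g:\mathcal X\to\mathbb R^n$. It is $(\epsilon,\delta)$-accurate if for all $x,y\in\mathcal X$*

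$$
\mathrm P\big[\,|\langle f(x),g(y)\rangle-\langle x,y\rangle|>\epsilon|x||y|\,\big]\le\delta. \tag{1}
$$

*It is a kernel sketch if $f=g$. It is $(\epsilon,\delta)$-accurate for point queries if (1) holds whenever $x$ is a basis vector $e_i$.*

We assume no continuity, sparsity or bound on precision. As for the count-min sketch, (1) covers all pairs, including $x=y$. A sketch for probability vectors extends to $\mathcal X$ by homogeneity, so our lower bounds also hold for normalized histograms.

**Hashing and Duplication** For a pairwise independent uniform hash function $h:\mathcal I\to\{1,\dots,n\}$, the hash kernel has features $\bar\phi_b(x)=\sum_{i:h(i)=b}x_i$. We record two standard bounds for comparison.

**Proposition 2** *Let $0<\epsilon,\delta<1$. The hash kernel with $n\ge1/(\epsilon\delta)$ bins is $(\epsilon,\delta)$-accurate. If $\delta\ge\epsilon^d$ for an integer $d\ge1$, there is also a linear $(\epsilon,\delta)$-accurate kernel sketch of dimension at most $16d^2/\epsilon^2$.*

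**Proof** The error of the hash kernel is nonnegative and has mean at most $|x||y|/n$. Markov's inequality gives the first claim.

For the second, take a prime $q\in[2d/\epsilon,4d/\epsilon]$ and hash into $q^{d+1}\ge2/(\epsilon\delta)$ bins. This step is $(\epsilon/2,\delta)$-accurate and preserves $\ell_1$ norms. Identify the bins with the polynomials of degree at most $d$ over $\mathbb F_q$. Map each bin to $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$, and extend linearly. These unit vectors have mutual inner products in $[0,d/q]$, so the additional error is at most $\epsilon|x||y|/2$. ∎

## 4. Analysis

Both lower bounds in this section end with the standard inequality

$$
\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2. \tag{2}
$$

It holds for every nonzero real square matrix, by Cauchy–Schwarz applied to the singular values. We apply it to the estimated inner products of basis vectors. The difficulty is to bound the Frobenius norm, since (1) permits a $\delta$ fraction of the entries to be large.

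**Random Documents** We test the sketch on histograms whose counts follow a power law, so that one test detects collisions of many sizes. Fix integers $N\ge1$ and $K\ge0$, and let $A=3^K$. A *document* has $a_k=3^{K-k}$ slots of level $k$, for $k=0,\dots,K$. Independently, each slot is empty with probability $1/2$ and otherwise holds a uniform index in $[N]=\{1,\dots,N\}$. A slot of level $k$ holding $i$ contributes $2^ke_i$. The sum $X$ of all contributions satisfies

$$
|X|\le\sum_{k=0}^K3^{K-k}2^k<3A.
$$

Designate one slot of each level. Let $X_k$ be a document conditioned on its designated slot of level $k$ being empty. This conditioning at most doubles the probability of any event. Conditioning on that slot holding $i$ gives the law of $X_k+2^ke_i$. We write $Y$ and $Y_k$ for independent copies.

**Lemma 3** *Let $E$ be an event of probability $p$ determined by the vectors $X,Y$. Let $p_k(i)$ be its probability given that the designated level $k$ slot of $X$ holds $i$. Define $p'_k(j)$ likewise for $Y$, and $p_k(i,j)$ by imposing both conditions. For independent uniform $i,j\in[N]$,*

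$$
\mathbf E_i\,(p_k(i)-p)^2\le 2p/a_k,\qquad \mathbf E_j\,(p'_k(j)-p)^2\le 2p/a_k, \tag{3}
$$

$$
\mathbf E_{i,j}\,\big(p_k(i,j)-p_k(i)-p'_k(j)+p\big)^2\le4p/a_k^2. \tag{4}
$$

**Proof** Let $\omega_s$ be the content of slot $s$. Consider the functions

$$
\mathrm P(E\mid\omega_s)-p
\quad\text{and}\quad
\mathrm P(E\mid\omega_s,\omega_{s'})-\mathrm P(E\mid\omega_s)-\mathrm P(E\mid\omega_{s'})+p,
$$

over all slots and all unordered pairs of distinct slots. They are orthogonal components of the indicator of $E$ in its Hoeffding decomposition. Their second moments therefore sum to at most $p$.

By symmetry, the $a_k$ level $k$ slots of one document contribute equally. So do the $a_k^2$ pairs consisting of one such slot from each document. A slot is occupied with probability $1/2$, and both slots of a pair with probability $1/4$. Restricting to these events gives (3) and (4). ∎

**Linear Maps** We begin with the simpler case, which shows what the documents are for.

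**Theorem 4** *There is a constant $c>0$ such that, for $0<\epsilon,\delta\le c$, every $(\epsilon,\delta)$-accurate sketch in which $f$ is linear has dimension $n\ge c/(\epsilon(\epsilon+\delta))$.*

**Proof** Choose $K$ so that $1/(3\epsilon)<A\le1/\epsilon$, and let $N=\lfloor1/(200\epsilon(\epsilon+\delta))\rfloor$. Put $M_{ij}=\langle f(e_i),g(e_j)\rangle$ and $\Delta=M-I$. By linearity, the error on $(X,e_j)$ is $\langle X,\Delta e_j\rangle$. Let $E_j$ be the event that its absolute value exceeds $3$. Note that $\epsilon|X|<3$.

For a fixed realization of the sketch, call $j$ *good* if the following hold:

- $\mathrm P_X(E_j)\le8\delta$;
- at most $8\delta N$ indices $i$ have $|\Delta_{ij}|>\epsilon$;
- $|\Delta_{jj}|\le\epsilon$.

By (1) and Markov's inequality, each $j$ is good with probability at least $3/4-\delta$. Fix a realization with at least $N/2$ good indices.

Let $j$ be good and write $p=\mathrm P_X(E_j)$. If $|\Delta_{ij}|>6\cdot2^{-k}$, then $E_j$ occurs for at least one of $X_k$ and $X_k+2^ke_i$. Hence $p_k(i)-p\ge1-3p\ge1/2$. By (3), the fraction of such $i$ is at most $8p/a_k\le192\epsilon\delta3^k$. For $k=0$ this is less than $1/N$, so every entry of the column is at most $6$ in absolute value. Grouping the entries by size gives

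$$
\frac1N\sum_i\Delta_{ij}^2\le\sum_{k=1}^K(12\cdot2^{-k})^2\,192\epsilon\delta3^k+8\delta(6\cdot2^{-K})^2+\epsilon^2=O(\epsilon\delta+\epsilon^2),
$$

where we used $4^{-K}\le1/A<3\epsilon$. Thus every good column of $M$ has norm $O(1)$. The principal submatrix on the good indices has trace at least $(1-\epsilon)N/2$ and squared Frobenius norm $O(N)$. By (2), $n=\Omega(N)$. ∎

**Approximate Linearity** A kernel sketch need not be linear. However, its accuracy forces it to respect each short linear relation approximately.

**Lemma 5** *Let $\Phi$ be an $(\epsilon,\delta)$-accurate kernel sketch, let $x,y\in\mathcal X$, and let $\lambda>0$. With probability at least $1-6\delta$,*

$$
\|\Phi(x+\lambda y)-\Phi(x)-\lambda\Phi(y)\|\le2\sqrt\epsilon\,(|x|+\lambda|y|).
$$

**Proof** Expand the square of the left side. It involves six inner products, and all are accurate with probability at least $1-6\delta$. With exact inner products the expansion vanishes. The errors sum to at most $\epsilon(|x+\lambda y|+|x|+\lambda|y|)^2$. ∎

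**Arbitrary Kernels** We cannot apply Lemma 5 once for every word of a document, because the failure probabilities would add up. Instead we use the single relation $\Phi(X+2Y)\approx\Phi(X)+2\Phi(Y)$, which links every level to the next one simultaneously.

**Theorem 6** *There is a constant $c>0$ such that, for $0<\epsilon,\delta\le c$, every $(\epsilon,\delta)$-accurate kernel sketch has dimension*

$$
n\ge\frac{c}{\epsilon(\epsilon+\delta)}.
$$

By Proposition 2, the hash kernel attains this order when $\delta\ge\epsilon$. More generally, for each fixed $d$ the bound is tight whenever $\delta\ge\epsilon^d$.

**Proof** Set

$$
\gamma=10^{-3},\qquad r=18\gamma,\qquad\theta=10^{-2},\qquad\beta=15\delta.
$$

We may assume $\epsilon\le\gamma^2$ and $\beta\le\theta^2/200$. Choose $K$ so that $\gamma/(3\sqrt\epsilon)<A\le\gamma/\sqrt\epsilon$. Put $\kappa=\beta/A^2=O(\epsilon\delta)$ and $N=\lceil1/\kappa\rceil$.

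Write $v_i=\Phi(e_i)$ and $G_{ij}=\langle v_i,v_j\rangle$. For independent documents and independent uniform $i,j\in[N]$, consider the events

$$
\begin{aligned}
E_1&:\ \|\Phi(X+2Y)-\Phi(X)-2\Phi(Y)\|>r,\\
E_2&:\ |\langle\Phi(X),\Phi(Y)\rangle-\langle X,Y\rangle|>9\gamma^2,\\
E_3&:\ \|\Phi(X_K+2^Ke_i)-\Phi(X_K)-2^Kv_i\|>r,\\
E_4&:\ |G_{ij}-\langle e_i,e_j\rangle|>\epsilon,\\
E_5&:\ |G_{ii}-1|>\epsilon.
\end{aligned}
$$

By (1) and Lemma 5, their probabilities are at most $6\delta,\delta,6\delta,\delta,\delta$ respectively. Fix a realization of $\Phi$ for which the five probabilities sum to at most $\beta$. From now on $\Phi$ is deterministic.

*Step 1: most indices act almost linearly at every level.* Call $i$ *regular* if the following hold:

- $|G_{ii}-1|\le\epsilon$ and $\mathrm P(E_3\mid i)\le\theta$;
- for both $E_1$ and $E_2$, and for all $k$, the probabilities $p_k(i)$ and $p'_k(i)$ of Lemma 3 are at most $\theta$.

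Since $\beta\le\theta/2$, (3) shows that each of the four conditions at level $k$ excludes a fraction at most $8\beta/(\theta^2a_k)$ of the indices. As $\sum_k1/a_k<3/2$, the irregular fraction is at most

$$
\beta+\beta/\theta+48\beta/\theta^2\le1/4.
$$

Define the deviation from linearity

$$
u_k(i,x)=2^{-k}\big(\Phi(x+2^ke_i)-\Phi(x)\big)-v_i,
$$

and call a vector *$k$-short* if its norm is at most $2r2^{-k}$. We claim that, for every regular $i$ and every $k$,

$$
q_k:=\mathrm P\big[u_k(i,X_k)\text{ is not }k\text{-short}\big]\le8\theta. \tag{5}
$$

For $k=K$ this follows from the condition on $E_3$. For $k<K$, consider the two pairs

$$
(X_{k+1}+2^{k+1}e_i,\;Y_k)\qquad\text{and}\qquad(X_{k+1},\;Y_k+2^ke_i).
$$

For each, $E_1$ occurs with probability at most $2\theta$. Both give the same histogram when the first entry is added to twice the second. If $E_1$ occurs for neither, subtracting the two relations and dividing by $2^{k+1}$ yields

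$$
\|u_{k+1}(i,X_{k+1})-u_k(i,Y_k)\|\le r2^{-k}.
$$

In that case, if the first vector is $(k+1)$-short, then the second is $k$-short. The two vectors are independent, so $(1-q_{k+1})q_k\le4\theta$. By downward induction $q_{k+1}\le8\theta<1/2$, and (5) follows. In particular, the failure probability does not grow with the number of levels.

*Step 2: few pairs are in conflict.* Call an ordered pair $(i,j)$ of regular indices a *$k$-conflict* if $i=j$, or if $p_k(i,j)>3\theta$ for the event $E_2$. In the latter case the expression squared in (4) exceeds $\theta$. Since $N\le\kappa N^2$, the number of $k$-conflicts is at most

$$
N+\frac{4\beta N^2}{\theta^2a_k^2}\le5\theta^{-2}\kappa9^kN^2.
$$

Let $D=200\theta^{-2}\kappa N$. Discard every $i$ that, for some $k$, is the first entry of more than $D10^k$ of the $k$-conflicts. This removes at most $\frac N{40}\sum_k(9/10)^k\le N/4$ indices. The set $J$ of remaining regular indices has size at least $N/2$.

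*Step 3: deviations can hide only a few large entries of $G$.* We show by induction on $k=0,\dots,K$ that there are sets $O_k(i)\subseteq J$, each of size at most $2D10^k$, such that for all $i,j\in J$,

$$
|G_{ij}|>4^{-k}\quad\Longrightarrow\quad j\in O_k(i)\ \text{ or }\ i\in O_k(j). \tag{6}
$$

Assume this for all levels $l<k$. Let $H\subseteq J$ have $m$ elements. At most $4D10^lm$ ordered pairs in $H$ have $|G_{ij}|>4^{-l}$, and all pairs have $|G_{ij}|\le1+\epsilon\le4$. Grouping by size gives

$$
\sum_{i,j\in H}|G_{ij}|\le\sum_{l<k}4^{1-l}\cdot4D10^lm+4^{1-k}m^2\le4^{-k}\big(11D10^km+4m^2\big). \tag{7}
$$

This also holds for $k=0$, where nothing is assumed.

For a $k$-short vector $u$, let

$$
H(u)=\{j\in J:|\langle u,v_j\rangle|>4^{-k}/3\},
$$

and let $m$ be its size. Take $\sigma_j$ to be the sign of $\langle u,v_j\rangle$. Cauchy–Schwarz and (7) give

$$
\frac{m^216^{-k}}9\le\|u\|^2\Big\|\sum_{j\in H(u)}\sigma_jv_j\Big\|^2\le4r^216^{-k}\big(11D10^km+4m^2\big).
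$$

Since $36r^2<1/80$, it follows that $m\le D10^k/4$.

Say that $i$ *hides* $j$ if, with probability at least $1/4$, the vector $u=u_k(i,X_k)$ is $k$-short and $j\in H(u)$. By taking expectations in the bound on $m$, each $i$ hides at most $D10^k$ indices. Let $O_k(i)$ consist of these indices and of the $j\in J$ for which $(i,j)$ is a $k$-conflict. It has the required size.

To prove (6), suppose $j\notin O_k(i)$ and $i\notin O_k(j)$. Then $i\ne j$. Put $u=u_k(i,X_k)$ and $u'=u_k(j,Y_k)$. We exclude three kinds of outcome.

- $E_2$ occurs for one of the four pairs with first entry $X_k$ or $X_k+2^ke_i$ and second entry $Y_k$ or $Y_k+2^ke_j$. This has probability at most $3\theta+2\theta+2\theta+4\beta\le9\theta$.
- One of $u,u'$ is not $k$-short. By (5), this has probability at most $16\theta$.
- Both are $k$-short, but $j\in H(u)$ or $i\in H(u')$. This has probability at most $1/2$.

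Since $25\theta+1/2<1$, some outcome avoids all three. For that outcome, take the alternating sum of the four estimates. The alternating sum of the exact inner products is $4^k\langle e_i,e_j\rangle=0$, so

$$
|\langle v_i+u,v_j+u'\rangle|\le36\gamma^24^{-k}.
$$

Expanding the left side, we obtain

$$
|G_{ij}|\le\big(36\gamma^2+\tfrac13+\tfrac13+4r^2\big)4^{-k}<4^{-k}.
$$

This proves (6).

*Step 4: the rank.* Entries larger than $4^{-K}$ in absolute value are counted by (6). By the bound on $E_4$, at most $\beta N^2+N\le2\beta N^2$ entries exceed $\epsilon$ in absolute value. Using $16^{-K}\le A^{-2}$, we get

$$
\sum_{i,j\in J}G_{ij}^2\le\sum_{k=0}^K16^{1-k}\cdot4D10^kN+2\beta N^216^{-K}+\epsilon^2N^2=O\big((\kappa+\epsilon^2)N^2\big).
$$

The restriction of $G$ to $J$ has rank at most $n$ and trace at least $(1-\epsilon)N/2$. Since $\kappa=O(\epsilon\delta)$, the theorem follows from (2). ∎

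The proof uses (1) only on average over fifteen fixed distributions of pairs. The bound therefore also holds for a map designed with full knowledge of their uniform mixture, if it errs on at most a $\delta$ fraction of that mixture.

## 5. Asymmetric Sketches

A linear method does not always need a kernel. It may be enough to have features $f(x)$ such that the predictor $x\mapsto\langle x,y\rangle$ is approximated by some weight vector $g(y)$. Theorems 4 and 6 leave room for improvement if $f$ and $g$ are different and both nonlinear.

### 5.1 Hashing and Projecting

Hashing handles large products $x_iy_j$ well, since there are few of them. A dense projection handles small products well, since their squares have a small sum. Neither map can tell which case applies, because each sees only one factor. We therefore let $g$ prepare an entry for every possible magnitude of $x_i$, and we rescale these entries so that they can share one table.

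**Theorem 7** *For $0<\epsilon,\delta\le1/2$ there is an $(\epsilon,\delta)$-accurate sketch of dimension*

$$
O\left(\frac1\epsilon\sqrt{\frac{\log(1/\delta)}\delta}\right).
$$

**Proof** By homogeneity, assume $|x|=|y|=1$. Put

$$
\tau=\frac{\epsilon}{\sqrt{\delta\ln(1/\delta)}}\ge\epsilon,\qquad K=\lfloor\log_2(4/\epsilon)\rfloor.
$$

Delete the entries $x_i\le\epsilon/4$. This changes $\langle x,y\rangle$ by at most $\epsilon/4$. Each remaining entry has a level $\ell_i\in\{0,\dots,K\}$ with $2^{-\ell_i-1}<x_i\le2^{-\ell_i}$. Below, $i$ ranges over these entries.

For $0\le k\le K$, call $(j,k)$ *heavy* if $2^{-k}y_j>\tau$, and *light* otherwise. This depends only on $y$. We split $\sum_ix_iy_i$ according to the type of $(i,\ell_i)$.

*The light part.* Define vectors indexed by pairs:

$$
a(x)_{i,k}=2^{k/2}x_i\,\mathbf 1[k=\ell_i],\qquad b(y)_{j,k}=2^{-k/2}y_j\,\mathbf 1[(j,k)\text{ light}].
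$$

Their inner product is the light part of the sum. Moreover,

$$
\|a(x)\|^2\le\sum_ix_i\le1,\qquad\|b(y)\|^2=\sum_jy_j\sum_{k:(j,k)\text{ light}}2^{-k}y_j\le2\tau.
$$

For $0<\eta<1$, a Gaussian projection to $O(\eta^{-2}\log(1/\delta))$ dimensions preserves a fixed inner product $\langle a,b\rangle$ to within $\eta\|a\|\|b\|$ with probability at least $1-\delta/4$. This is the distributional Johnson–Lindenstrauss lemma (see Dasgupta and Gupta, 2003) combined with polarization. Taking $\eta=\epsilon/(4\sqrt{2\tau})$ gives error at most $\epsilon/4$ in dimension $n_1=O(\tau\epsilon^{-2}\log(1/\delta))$.

*The heavy part.* With $\Lambda=1+\tau/\epsilon$, define

$$
a'(x)_{i,k}=\Lambda^{-k}x_i\,\mathbf 1[k=\ell_i],\qquad b'(y)_{j,k}=\Lambda^ky_j\,\mathbf 1[(j,k)\text{ heavy}].
$$

Their inner product is the heavy part of the sum. Hash both with the same function into $n_2=\lceil16/(\tau\delta)\rceil$ bins. A collision of $(i,\ell_i)$ with a different heavy pair $(j,k)$ adds $\Lambda^{k-\ell_i}x_iy_j$ to the estimate.

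The number of possible collisions with $k\ge\ell_i$ is at most

$$
\sum_{i,j}\sum_{k\ge\ell_i}\frac{2^{-k}y_j}\tau\le\sum_{i,j}\frac{4x_iy_j}\tau\le\frac4\tau.
$$

Hence none of them occurs, with probability at least $1-\delta/4$. The collisions with $k<\ell_i$ contribute a nonnegative error with mean at most

$$
\frac1{n_2}\sum_{i,j}x_iy_j\sum_{s\ge1}\Lambda^{-s}\le\frac1{n_2(\Lambda-1)}\le\frac{\epsilon\delta}{16}.
$$

This error exceeds $\epsilon/4$ with probability at most $\delta/4$.

Let $f(x)$ concatenate the projected $a(x)$ and the hashed $a'(x)$. Define $g(y)$ likewise from $b(y)$ and $b'(y)$. The total error is at most $3\epsilon/4$ with probability at least $1-3\delta/4$. By the choice of $\tau$, both $n_1$ and $n_2$ have the stated order. ∎

The factors $\Lambda^k$ can be as large as $\exp(O(\log(1/\epsilon)\log(1/\delta)))$. One can avoid them by giving each level its own table and omitting the rescaling, at the cost of a factor $K+1$ in $n_2$.

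### 5.2 A Lower Bound for All Pairs of Maps

Lemma 5 is no longer available, and failed estimates may be arbitrarily large. We use only that the answers to a fixed set of point queries lie in a subspace of dimension at most $n$.

**Lemma 8** *Let $V\subseteq\mathbb R^m$ be a subspace of dimension at most $m/256$. Let $S$ be a uniform $t$-element subset of $[m]$, where $1\le t\le m/2$. Then*

$$
\mathrm P\big[\operatorname{dist}(\mathbf 1_S,V)^2\le t/8\big]\le e^{-t/128}.
$$

**Proof** Let $\Pi$ be the orthogonal projection onto $V$. Draw distinct uniform indices $i_1,j_1,\dots,i_t,j_t$ and independent uniform signs $\sigma_l$. Let $S$ contain $i_l$ if $\sigma_l=1$, and $j_l$ otherwise. Put $z=\sum_l\sigma_l(e_{i_l}-e_{j_l})$.

Suppose that some $v\in V$ has $\|v-\mathbf 1_S\|^2\le t/8$. Then $\langle v,z\rangle\ge t-\sqrt{t/8}\sqrt{2t}=t/2$ and $\|v\|^2\le2t$. Hence $\|\Pi z\|^2\ge t/8$.

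Let $Q$ be the Gram matrix of the vectors $w_l=\Pi(e_{i_l}-e_{j_l})$. Then $0\preceq Q\preceq2I$ and $\operatorname{tr}Q\le2\sum_l(\Pi_{i_li_l}+\Pi_{j_lj_l})$. With $\xi$ a standard Gaussian vector,

$$
\mathbf E_\sigma e^{\|\Pi z\|^2/8}=\mathbf E_\xi\mathbf E_\sigma e^{\langle\xi,\Pi z\rangle/2}\le\mathbf E_\xi e^{\sum_l\langle\xi,w_l\rangle^2/8}=\det(I-Q/4)^{-1/2}\le e^{\operatorname{tr}Q/4}.
$$

Now average over the indices. Maclaurin's inequality and the bound $e^{s/2}\le1+s$ on $[0,1]$ give

$$
\mathbf E\,e^{\|\Pi z\|^2/8}\le\Big(\frac1m\sum_ie^{\Pi_{ii}/2}\Big)^{2t}\le\Big(1+\frac{\dim V}m\Big)^{2t}\le e^{t/128}.
$$

By Markov's inequality, $\|\Pi z\|^2\ge t/8$ has probability at most $e^{t/128-t/64}$. ∎

**Theorem 9** *There is a constant $c>0$ such that, for $0<\epsilon,\delta\le c$, every sketch that is $(\epsilon,\delta)$-accurate for point queries has dimension*

$$
n\ge\frac c{\epsilon(\epsilon+\sqrt\delta)}.
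$$

**Proof** Increasing $\delta$ if necessary, assume $\delta\ge\epsilon^2$. Put

$$
t=10^4\lceil\sqrt\delta/\epsilon\rceil,\qquad t_0=(1-10^{-4})t,\qquad L=\lfloor1/(20\epsilon^2t)\rfloor.
$$

For small enough $c$ we have $t\le L$ and $4\delta\le10^{-4}$. Also $L=\Omega(1/(\epsilon\sqrt\delta))$ and $16\delta L\le10^{-8}t$. We suppose $n\le L/256$ and derive a contradiction.

Independently of the sketch, draw a uniform ordered $t$-element subset $S$ of $[t+2L]$. Then draw a uniform $L$-element subset $R$ of its complement. Say that $i$ *fails* if $\langle f(e_i),g(\mathbf 1_S)\rangle$ differs from $\mathbf 1[i\in S]$ by more than $\epsilon t$. Let $E$ be the event that at most $t-t_0$ elements of $S$ fail and no element of $R$ fails.

We first bound $\mathrm P(E)$ from below. By Markov's inequality, with probability at least $1/2$ the failing fraction is at most $4\delta$ both in $S$ and in its complement. Given this, each successive draw for $R$ fails with conditional probability at most $8\delta$. Therefore

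$$
\mathrm P(E)\ge\tfrac12(1-8\delta)^L\ge\tfrac12e^{-16\delta L}\ge\tfrac12e^{-10^{-8}t}. \tag{8}
$$

For the upper bound, fix $t_0$ of the $t$ positions in $S$, and let $S_0$ be the set of their elements. Put $W=S_0\cup R$ and

$$
V=\big\{(\langle f(e_i),w\rangle)_{i\in W}:w\in\mathbb R^n\big\}\subseteq\mathbb R^W.
$$

Given $f$ and $W$, the subspace $V$ is fixed and $S_0$ is a uniform $t_0$-element subset of $W$. If no element of $W$ fails, then

$$
\operatorname{dist}(\mathbf 1_{S_0},V)^2\le2L\epsilon^2t^2\le t/10\le t_0/8.
$$

By Lemma 8 this has probability at most $e^{-t_0/128}$. On $E$ it happens for some choice of positions. The number of choices is at most $(10^4e)^{t/10^4}\le e^{t/900}$, so

$$
\mathrm P(E)\le e^{t/900-t_0/128}\le e^{-t/160}.
$$

Since $t\ge10^4$, this contradicts (8). ∎

### 5.3 Point Queries

For point queries and $\delta\ge\epsilon^2$, the order in Theorem 9 is exact. We use the width theorem of Garnaev and Gluskin (1984), which sharpens Kashin (1977). It states that, for $1\le m\le N$, there is a subspace $V\subseteq\mathbb R^N$ of dimension at most $m$ such that

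$$
\min_{v\in V}\|z-v\|_\infty\le C\|z\|\sqrt{\ln(eN/m)/m}\qquad\text{for all }z\in\mathbb R^N, \tag{9}
$$

where $C$ is an absolute constant.

**Theorem 10** *For $0<\epsilon,\delta\le1/2$ there is a sketch of dimension $O(1/(\epsilon\sqrt\delta))$ that is $(\epsilon,\delta)$-accurate for point queries.*

**Proof** Assume $|y|=1$. Put $\tau=\epsilon/\sqrt\delta$, $B=1/(\tau\delta)=1/(\epsilon\sqrt\delta)$ and $K=\lceil\log_2(2/\sqrt\delta)\rceil$. Let $y^{(0)}$ contain the entries of $y$ above $\tau$. For $1\le k\le K$, let $y^{(k)}$ contain those in $(2^{-k}\tau,2^{1-k}\tau]$. The other entries are at most $\epsilon/2$, and we drop them. Each $y^{(k)}$ has at most $2^k/\tau$ nonzero entries, and $\|y^{(k)}\|^2\le2^{1-k}\tau$ for $k\ge1$.

Let $h_k$ hash into $N_k=\lceil2\cdot4^kB\rceil$ bins. Let $z_k$ hold in each bin the largest entry of $y^{(k)}$ sent there, so that $\|z_k\|\le\|y^{(k)}\|$. A fixed query $i$ collides with another element of the support of $y^{(k)}$ with probability at most $2^{-k-1}\delta$. Hence, with probability at least $1-\delta$, bin $h_k(i)$ of $z_k$ equals $y^{(k)}_i$ for every $k$.

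Keep $z_0$ exactly. For $k\ge1$, approximate $z_k$ in the subspace given by (9) for

$$
m_k=\min\{N_k,\lceil C'2^{-k/2}B\rceil\},
$$

where $C'\ge1$ is a constant. If $m_k=N_k$, use the whole space, so there is no error. Otherwise $\ln(eN_k/m_k)=O(k)$. Since $\tau/B=\epsilon^2$, the error in each bin is $O(\epsilon\sqrt{k2^{-k/2}/C'})$. For large enough $C'$ these errors sum to at most $\epsilon/2$.

Let $g(y)$ list $z_0$ and the coordinates of the approximations in fixed bases of their subspaces. Let $f(e_i)$ represent the linear functional that sums their values in the bins $h_k(i)$. The dimension is at most $N_0+\sum_km_k=O(B+K)=O(B)$. ∎

## 6. Discussion

The gap between the hash kernel and the count-min sketch is forced by the requirement that the estimate be a kernel. For $\epsilon\le\delta\le c$, no feature map improves on a single hash table by more than a constant factor in worst-case dimension. Two different nonlinear maps reduce the factor $1/\delta$ to about $1/\sqrt\delta$, and in this range no single inner product does better.

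Two gaps remain. For general pairs of histograms, Theorems 7 and 9 differ by a factor $\sqrt{\log(1/\delta)}$ when $\delta\ge\epsilon^2$. We also do not determine the optimal kernel dimension when $\delta$ is smaller than every power of $\epsilon$, where the question meets that of the best incoherent matrices. Finally, we have not optimized constants, so the lower bounds describe rates and do not give practical table sizes.
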